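# Playing the General Lob-Pass Game with Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian, Lang and Pearlmutter (1994) achieved $O(\log t)$ regret in the lob-pass game when the opponent's payoffs are straight lines with matching shoulders. We determine what happens without these assumptions. For Lipschitz payoff curves $f$, the optimal regret is

$$C(f)\,\frac{t}{\log t\,\cdot\,\log\log t\,\cdot\,\log\log\log t\,\cdots},$$

where $C(f)$ is an explicit integral. We prove a lower bound of this size against every nondegenerate opponent, and we describe one algorithm that meets it, constant included. A player who is told the length of the game can save a power of $t$, so no doubling trick works here. For straight lines whose shoulders do not match, where $t^{1/2}$ regret had appeared unavoidable, we obtain *negative* regret of order $t/\log^2 t$ at all large times, again with the best possible constant.

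## 1 Background

Abe and Takeuchi (1993) introduced the lob-pass game, following Herrnstein (1990), to model learning in an environment that adapts to the learner. At play $t$ we choose a lob ($a_t=1$) or a pass ($a_t=0$). The opponent keeps track of the cumulative lob rate $r_t=(a_1+\dots+a_t)/t$, with $r_0=1/2$. We score a point with probability $f_{a_t}(r_{t-1})$, and we see only whether we scored. We are told neither the payoff functions $f_0,f_1:[0,1]\to[0,1]$ nor the length of the game.

Steady play at rate $r$ earns $W(r)=rf_1(r)+(1-r)f_0(r)$ per play. Write $W^*=\max W$ and $\Delta(r)=W^*-W(r)$, and call a maximizer of $W$ an optimal rate. Our regret is

$$R(t)=tW^*-\mathbb E\sum_{i=1}^t f_{a_i}(r_{i-1}).$$

As in earlier work, optimal play is bounded away from 0 and 1. We fix a known $\eta\in(0,1/4]$ and put $I=[\eta,1-\eta]$. The class $\mathcal F$ consists of all Lipschitz pairs $f=(f_0,f_1)$ that have an optimal rate in $I$.

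Most previous results concern linear payoffs with matching shoulders, meaning $f_1(0)=f_0(1)$. There Kilian et al. (1994) obtained logarithmic regret, and Takeuchi, Abe and Amari (2000) gave further upper and lower bounds. For other lines, Kilian et al. sketched a lower bound of order $t^{1/2}$ and an upper bound of order $t^{2/3}$ valid at all times. Hiraoka and Amari (1998) gave bounds ranging from $\log t$ to a power of $t$ for a nonparametric version, depending on the opponent's dynamics. Corollary 2.2 below shows that, for the cumulative lob rate, such bounds cannot follow from smoothness and monotonicity alone.

More recent work treats related opponents. Tang, Ho and Liu (2021) obtain $\tilde O(t^{2/3})$ regret for Lipschitz payoffs when the opponent forgets geometrically. Ahmadi, Blum, Chakarov and Dutz (2026) study opponents who respond to action counts, and their learning result assumes bounded memory. The lob-pass opponent never forgets, and this changes the answer.

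To state that answer, define

$$L(t)=1\quad(1\le t\le e),\qquad L(t)=\log t\cdot L(\log t)\quad(t>e),\qquad S(t)=\int_1^t\frac{du}{uL(u)}.$$

Logarithms are natural. Thus $L(t)$ is the product of all the iterated logarithms of $t$ that exceed 1. Since $S(e^t)=S(t)+1$, the function $S$ is a continuous version of $\log^* t$. Our main result, in sections 2 and 3, is that the optimal regret on $\mathcal F$ is $C(f)\,t/L(t)$, where

$$C(f)=\frac12\int_\eta^{1-\eta}\frac{\Delta(r)}{r(1-r)}\,dr. \tag{1}$$

Sections 4 and 5 treat linear opponents. Three elementary lemmas are collected in the appendix.

One of these, lemma 6.1, shows that every player satisfies

$$\sum_{t\le T}\frac{R(t)}{t(t+1)}=\mathbb E\sum_{i<T}\frac{\Delta(r_i)}{i+1}+O(1). \tag{2}$$

The right side is bounded below. Hence even a player who knows $f$ cannot keep $R(t)\le-\gamma t/L(t)$ for all large $t$, for any $\gamma>0$. At the scale of our main result, $tW^*$ is therefore the best score that complete knowledge can sustain.

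## 2 A Lower Bound

A player who happens to guess the optimal rate does well against one opponent, so a lower bound for individual opponents must exclude guessing. Call a player *sound* against $f$ if $R(t)\le O(t/\log^\epsilon t)$ for some $\epsilon>0$. Both $\epsilon$ and the implied constant may depend on $f$. Any player whose regret is comparable to that of section 3 is sound.

The bound comes from two facts. First, moving the cumulative rate a fixed distance at time $s$ takes order $s$ plays, so each look at a distant rate costs a constant fraction of the game so far. Second, the evidence from $s$ plays is misleading with probability at least $e^{-O(s)}$. A sound player can carry this risk only until time $\exp\exp O(s)$, and must then look again. The change of measure that makes this precise is that of Lai and Robbins (1985), but no information divergence appears in our constant.

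**Theorem 2.1** *Suppose a player is sound against every opponent in $\mathcal F$. Let $f\in\mathcal F$ have a unique optimal rate $r^*$, with $W^*<1$. Then against $f$,*

$$\liminf_{T\to\infty}\frac1{S(T)}\sum_{t\le T}\frac{R(t)}{t(t+1)}\ge C(f),\qquad\text{and hence}\qquad \limsup_{t\to\infty}\frac{R(t)}{t/L(t)}\ge C(f).$$

**Proof.** Fix $r^*<u<v<1$. Call a Lipschitz opponent $\tilde f$ a *rival beyond $v$* if it equals $f$ on $[0,v]$, if $\tilde W^*>W^*$, and if for some $\gamma\in(0,1)$ we have $\tilde f_a\ge\gamma f_a$ and $1-\tilde f_a\ge\gamma(1-f_a)$ for both $a$. For the moment, assume only that the player is sound against one such rival, with exponent $\epsilon<1$.

*The player must keep returning.* Let $E(s,T)$ be the event that $r_i\le v$ for all $s\le i<T$. On this event, plays $s+1,\dots,T$ have the same payoffs under both opponents. Each of the first $s$ plays contributes a factor of at least $\gamma$ to the likelihood ratio. Therefore $\tilde P(E(s,T))\ge\gamma^sP(E(s,T))$.

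On the same event, $\tilde\Delta(r_i)\ge\tilde W^*-W^*$ for $s\le i<T$. Applying (2) and soundness to $\tilde f$ gives

$$\gamma^s\,P(E(s,T))\,(\tilde W^*-W^*)\log\frac{T+1}{s+1}\le O(\log^{1-\epsilon}T).$$

Put $T_1=2$ and $T_{k+1}=\lceil\exp\exp(T_k^3)\rceil$. Then

$$P(E(T_k^2,T_{k+1}))=O\big(\gamma^{-T_k^2}e^{-\epsilon T_k^3}\big),$$

which is summable. By the Borel–Cantelli lemma, almost surely under $f$, every large $k$ has a time $s_k\in[T_k^2,T_{k+1})$ with $r_{s_k}>v$.

*Each return has a price.* Let $X_k$ be the sum of $\Delta(r_i)/(i+1)$ over those $i\in[s_{k-1},s_k)$ with $r_i>r^*$. We claim that

$$X_k\ge\int_u^v\frac{\Delta(r)}{r(1-r)}\,dr-o(1).$$

The interval $[s_{k-1},s_k)$ contains $[T_k,T_k^2)$. If $r_i>u$ throughout it, then $X_k\ge(\min_{[u,1]}\Delta)(\log T_k-1)$, which tends to infinity.

Otherwise the rate descends across $[u,v]$ and climbs back. For $0<r_i<1$ we have

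$$\frac1{i+1}=\frac{|r_{i+1}-r_i|}{1-r_i}\ \text{ if play } i+1 \text{ is a lob},\qquad \frac1{i+1}=\frac{|r_{i+1}-r_i|}{r_i}\ \text{ if it is a pass}.$$

The upward steps cover $[u,v]$, and so do the downward steps. Their lengths tend uniformly to zero, so for large $k$ all steps that meet $[u,v]$ start above $r^*$. Since $\Delta$ is continuous and nonnegative, the upward steps contribute at least $\int_u^v\Delta(r)/(1-r)\,dr-o(1)$. The downward steps contribute at least $\int_u^v\Delta(r)/r\,dr-o(1)$. Adding these proves the claim.

*Counting the returns.* By lemma 6.2(b), $S(T_{k+1})=S(T_k)+2+o(1)$, so $S(T_k)\sim2k$. Consequently, almost surely,

$$\liminf_{T\to\infty}\frac1{S(T)}\sum_{i<T:\ r_i>r^*}\frac{\Delta(r_i)}{i+1}\ \ge\ \frac12\int_u^v\frac{\Delta(r)}{r(1-r)}\,dr. \tag{3}$$

The class $\mathcal F$ contains a rival beyond every $v\in(r^*,1-\eta)$. To construct one, choose $w\in(W^*,1)$ and a Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes on $[0,v]$ and equals 1 at $1-\eta$. Put $\tilde f_a=(1-\chi)f_a+\chi w$. Then $\tilde W$ attains its maximum $w$ at $1-\eta$, and $\gamma=\min(w,1-w)$ works.

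If $r^*<1-\eta$, we may therefore let $u\downarrow r^*$ and $v\uparrow1-\eta$ in (3). If $r^*>\eta$, the mirror argument handles the indices with $r_i<r^*$. Add the two bounds, apply Fatou's lemma, and use (2). This proves the first assertion. The second follows because $\sum_{t\le T}1/((t+1)L(t))\sim S(T)$. □

Inequality (3) needed only one rival, and that rival can be very nearly linear.

**Corollary 2.2** *Let $f$ be linear, with $f_1$ strictly decreasing, $f_0$ strictly increasing, and $0<r^*<1$. There are $C^\infty$ opponents $\tilde f$, arbitrarily close to $f$ in the $C^1$ norm and equal to $f$ near 0 and 1, with the following property. Every player that is sound against $\tilde f$ has $\limsup R(t)L(t)/t>0$ against $f$.*

**Proof.** Here $\Delta(r)=c(r-r^*)^2$ for some $c>0$. Let $\chi\ge0$ be a smooth bump of height 1 supported in $[1,2]$. Add $5c\delta^2\chi((r-r^*)/\delta)$ to both payoffs. This perturbation has $C^1$ norm $O(\delta)$, and it gives $\tilde W^*\ge W^*+c\delta^2$. Both lines lie strictly between 0 and 1 near $r^*$, so for small $\delta$ we have a rival beyond $r^*+\delta$. Now apply (3), Fatou's lemma and (2). □

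The rival has monotone payoffs, and its shoulders match if those of $f$ do. Thus a choice between just two known opponents of this kind already forces almost linear regret.

## 3 An Algorithm that Meets the Bound

The lower bound suggests visiting each end of $I$ whenever $S(t)$ has grown by 2. Three difficulties remain.

First, a trip at time $\tau$ costs order $\tau$, so a fixed timetable has linear regret just after each trip. We shift the timetable at random on the scale of $S$. A given play then falls inside a trip with probability $O(1/L(t))$.

Second, an estimate made at time $\tau$ is only polynomially accurate, so it must be refreshed slightly before $S$ has grown by 1. We therefore alternate the ends, making one trip per unit of $S$, and we run the clock slightly fast.

Third, a trip surveys only one side of the current rate. We end each trip just beyond all the optimal rates, so that the next trip sweeps across them.

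Randomly shifted timetables are familiar from search problems (Kao, Reif and Tate, 1996), and the full ladder of iterated logarithms occurs in unbounded search (Bentley and Yao, 1976). The use of rare, long, randomized explorations also appears, without rates, in general reinforcement learning (Lattimore and Hutter, 2011; Leike, Lattimore, Orseau and Hutter, 2016).

To *hold at $p$* means to lob exactly when the current cumulative rate is below $p$. Let $G=S+\log(1+S)$. Draw $U$ uniformly from $[0,2)$, and define $\tau_k$ by

$$G(\tau_k)=k+U\qquad(k\ge k_0),$$

where $k_0$ is a large constant depending only on $\eta$. Hold at $1/2$ until the first trip. Trip $k$ begins after play $\lceil\tau_k\rceil$ and uses $m=\lceil\tau_k^{1/4}\rceil$ and $\epsilon_k=\tau_k^{-1/16}$. For even $k$ it goes upward, as follows.

1. Play blocks of $m$ passes followed by $m^2$ lobs, until a block ends with $r\ge1-\eta$. Let $z_j$ be the rate at the end of block $j$. Let $\hat W_j$ be $z_j$ times the average lob score in that block, plus $1-z_j$ times the average pass score.
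2. Take the *last* $j$ with $\hat W_j\ge\max_l\hat W_l-3\epsilon_k$. Let $p_k$ be the point of $I$ nearest to $z_j$.
3. Pass until $r\le p_k$. Then hold at $p_k$ until the next trip.

For odd $k$, exchange lobs with passes and $r$ with $1-r$.

The algorithm is well defined for large $k_0$. A block ending at time $i$ leaves at most $\tau_k+1+i/(m+1)$ passes in the record, so step 1 is over by time $3\tau_k/\eta$. The trip is then over by time $B\tau_k$, where $B=4/\eta^2$. The $z_j$ increase, because the lob fraction within a block exceeds $1-\eta/2$. Each hold starts at a time $s$ with $s|r_s-p|\le1$, so lemma 6.3 applies to it. Finally, lemma 6.2(c) gives

$$B\tau_k<\tau_{k+1}\le\exp(\tau_k^{1/100}). \tag{4}$$

**Theorem 3.1** *Against every $f\in\mathcal F$, this algorithm has*

$$R(t)=\big(C(f)+o(1)\big)\frac t{L(t)}.$$

*Moreover, $R(t)\le Mt/L(t)$ for all $t\ge1$, where $M$ depends only on $\eta$ and the Lipschitz constant of $f$.*

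**Proof.** Let $\alpha\le\beta$ be the smallest and largest optimal rates in $I$. Throughout, $k$ is large.

*Trips are accurate.* Call trip $k$ *accurate* if $|\hat W_j-W(z_j)|\le\epsilon_k$ for every block $j$. Given $U$ and the history before the trip, the shots of step 1 are determined and their scores are independent. During block $j$ the rate stays within $O(\tau_k^{-1/2})$ of $z_j$, so each average has bias at most $\epsilon_k/2$. There are $O(\tau_k^{1/2})$ blocks. By Hoeffding's inequality and (4), the conditional probability that the trip is inaccurate is at most

$$O(\tau_k^{1/2})\exp(-\tau_k^{1/8}/2)\le1/\tau_{k+1}. \tag{5}$$

*Accurate trips end in the right place.* We claim the following.

(i) An accurate upward trip has $p_k\ge\beta$. An accurate downward trip has $p_k\le\alpha$.

(ii) If trips $k-1$ and $k$ are accurate, then $\Delta(p_k)\le7\epsilon_k$.

By symmetry, let trip $k$ go upward. If $z_1\ge\beta$, then (i) is immediate. Otherwise the first $z_j\ge\beta$ lies within $O(\tau_k^{-1/2})$ of $\beta$, so $\hat W_j\ge W^*-2\epsilon_k$. No estimate exceeds $W^*+\epsilon_k$. Hence block $j$ qualifies in step 2, which proves (i).

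For (ii), apply (i) to trip $k-1$. It shows that trip $k$ starts at a rate of at most $\alpha+1/\tau_k$. Some $z_j$ is therefore within $O(\tau_k^{-1/2})$ of $\beta$, and $\max_l\hat W_l\ge W^*-2\epsilon_k$. The chosen block then has $W(z_j)\ge W^*-6\epsilon_k$. Since $|p_k-z_j|=O(\tau_k^{-1/2})$, claim (ii) follows.

*Charging the plays.* Charge $\Delta(p)$ for each play made while holding at $p$. For play $i$ during a trip, charge $W^*-f_a(r_{i-1})$, where $a$ is the majority shot of the current leg.

The expected total charge through time $t$ is $R(t)+O(t^{3/4})$. Indeed, trip $k$ contains $O(\tau_k^{3/4})$ minority shots, and the $\tau_k$ grow at least geometrically. By lemma 6.3, any $n$ consecutive plays of a hold contain $np$ lobs to within 2, and $|r_i-p|\le1/i$ during the hold. The holds therefore contribute a total error of $O(\log t)$.

*Holding is negligible.* Fix a large $i$ and condition on $U$. Let $k$ be the last trip that has begun by play $i$. By (4) and lemma 6.2(a),

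$$L(i)\le\log^2i=O(\tau_k^{1/50}).$$

By (ii) and (5), the expected holding charge for play $i$ is at most $7\tau_k^{-1/16}+2/\tau_k$. This is $o(1/L(i))$, uniformly in $U$.

*Trips are rare.* As $k$ runs through the even integers, the ranges of $k+U$ tile a half-line, each with density $1/2$. Hence, for any fixed bounded measurable $\phi$ supported in $[0,\log B]$,

$$\sum_{k\text{ even}}\mathbb E\,\phi\Big(\log\frac i{\tau_k}\Big)=\frac12\int\phi\Big(\log\frac i\tau\Big)G'(\tau)\,d\tau=\frac{\int\phi+o(1)}{2L(i)}. \tag{6}$$

The last step uses lemma 6.2(a) and (c). The same formula holds for odd $k$.

Taking $\phi$ to be the indicator of $[0,\log B]$ shows that play $i$ is in a trip with probability $O(1/L(i))$. Charges have absolute value at most 1, and $\sum_{i\le t}1/L(i)\sim t/L(t)$. This proves the uniform bound.

*The exact cost of a trip.* Write $u=\log(i/\tau_k)$. The ideal upward trip follows $dr/du=1-r$ from $\alpha$ to $1-\eta$, and then $dr/du=-r$ down to $\beta$. Let $H_+(u)$ equal $W^*-f_1(r(u))$ on the first leg, $W^*-f_0(r(u))$ on the second, and zero elsewhere.

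Given $U$, trips $k-2$, $k-1$ and $k$ are all accurate with probability $1-o(1)$. On that event, (i), (ii) and compactness give $p_{k-1}=\alpha+o(1)$ and $p_k=\beta+o(1)$, uniformly. On the outward leg,

$$1-r_{i-1}=(1-\alpha)\tau_k/i+o(1),$$

and on the return leg the lob count is constant. The actual path and the endpoints of its legs thus converge uniformly to the ideal ones.

So for every $\theta>0$ and all large $k$, the charge that trip $k$ assigns to play $i$ is within $\theta$ of $H_+(u)$, unless $u$ is within $\theta$ of the end of an ideal leg. Apply (6) to $H_+$ and to the indicator of this exceptional set, and then let $\theta\to0$. The expected charge to play $i$ from upward trips is $(\int H_++o(1))/(2L(i))$.

Define $H_-$ in the same way for downward trips, which run from $\beta$ to $\eta$ and back to $\alpha$. Together, the two ideal trips cross each point of $I$ once upward and once downward. Therefore

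$$\int H_++\int H_-=\int_\eta^{1-\eta}\left(\frac{W^*-f_1(r)}{1-r}+\frac{W^*-f_0(r)}r\right)dr=\int_\eta^{1-\eta}\frac{\Delta(r)}{r(1-r)}\,dr.$$

The expected charge for play $i$ is thus $(C(f)+o(1))/L(i)$. Summing over $i\le t$ completes the proof. □

This regret is the price of not knowing when the game ends. A player who knows the final time $T$ can hold at $\eta$ until $\tau=T^{16/17}$, make one upward trip, and hold at the resulting rate. By the proofs of (5) and (ii), its regret is $O(\tau+T\tau^{-1/16})=O(T^{16/17})$. For ordinary bandits, a doubling trick removes knowledge of $T$ at the cost of a constant factor (Besson and Kaufmann, 2018). Theorem 2.1 shows that here no conversion can preserve any exponent below 1.

## 4 An Algorithm with Negative Regret

We now suppose that the payoffs are known to be linear. Let $c=f_0'-f_1'$, and let $\sigma=f_1(0)-f_0(1)$ be the mismatch between the shoulders. The class $\mathcal L$ consists of the linear opponents with $c\ge\eta$ and $r^*\in I$. Direct calculation gives

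$$r^*=\frac{f_1(0)-2f_0(0)+f_0(1)}{2c},\qquad \Delta(r)=c(r-r^*)^2,\qquad f_1(r)-f_0(r)=\frac\sigma2-c(r-r^*).$$

With $x_t=r_t-r^*$, lemma 6.1 becomes

$$R(t)=\frac c2\,\mathbb E\Big[\sum_{i<t}x_i^2+tx_t^2\Big]+\frac\sigma2\,\mathbb E\Big[\sum_{i<t}x_i-tx_t\Big]+O(\log t). \tag{7}$$

Kilian et al. observed that when $\sigma\ne0$, an oscillating lob rate makes regret swing below zero from time to time. In fact regret can stay below zero. If $\sigma>0$, lobs pay more than passes at $r^*$, and a player who approaches $r^*$ from below keeps making extra lobs. This gain is of first order in $x_t$, while the loss is of second order. On the path $x_t=-\kappa/\log t$, the leading term of (7) is $(c\kappa^2-\sigma\kappa/2)\,t/\log^2t$. It is smallest at $\kappa^*=\sigma/(4c)$.

The algorithm below follows this path without being told whether the shoulders match. Like Abe and Takeuchi's ARTHUR, it fits lines to data from two lob rates. It keeps those rates very close together unless there is persistent evidence that $\sigma\ne0$.

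**Epochs.** The player follows a target $\rho_t$, lobbing at play $t$ exactly when $r_{t-1}<\rho_{t-1}$. Fix an integer $A\ge e^{8/\eta}$ and put $t_j=A^{4j}$. The target is $1/2$ until time $t_{j_0}$, where $j_0$ is a large constant depending only on $\eta$. Epoch $j\ge j_0$ runs from $t_j$ to $t_{j+1}$. At its start we choose four parameters:

- a center $p\in J=[3\eta/4,1-3\eta/4]$;
- a lean $\kappa\in[-1/\eta,1/\eta]$;
- a precision $Q\in[1,\sqrt{t_j}]$;
- a sign $\xi\in\{-1,1\}$ with $\xi\kappa\ge0$.

With $\delta=\sqrt{Q/t_j}$, set

$$\rho_t=p-\frac\kappa{\log t}-\xi\delta\ \text{ on }[At_j,A^2t_j],\qquad \rho_t=p-\frac\kappa{\log t}+\xi\delta\ \text{ on }[A^3t_j,A^4t_j].$$

Call these the two measuring periods. In the rest of the epoch, interpolate the target linearly in $\log t$.

For large $j_0$ we have $\rho_t\in[\eta/4,1-\eta/4]$ and $(t-1)|\rho_t-\rho_{t-1}|\le\eta/8$. The increments of $t\rho_t$ therefore lie in $[\eta/8,1-\eta/8]$. By lemma 6.3, $|r_t-\rho_t|\le1/t$, and each shot is played at least $t_j$ times in each measuring period.

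**Estimates.** For each shot $a$ and each measuring period, average the pairs (rate before the play, score) over the plays of $a$. Let $\hat f_a$ be the line through the two resulting points. Because $\xi\kappa\ge0$, their abscissas differ by at least $2\delta-2/t_j\ge\delta$. Compute $\hat\sigma$ and $\hat c$ from the fitted lines.

Given the parameters and the earlier history, all shots in the epoch are determined and the scores are independent. Each of $\hat\sigma$, $\hat c$ and $\hat f_a(r)$, for $r\in[0,1]$, is a combination of at most four independent average scores with coefficients of size at most $1/\delta$. By linearity of the payoffs, each is conditionally unbiased. Each has variance at most $1/Q$, and Hoeffding's inequality gives

$$P(|\text{error}|>z)\le2e^{-Qz^2/2}. \tag{8}$$

Put $\tilde c=\max(\hat c,\eta/2)$, and let $[\,\cdot\,]_J$ denote projection onto $J$. We estimate the optimal rate and the crossing point of the lines by

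$$\hat r=\left[\frac{\hat f_1(0)-2\hat f_0(0)+\hat f_0(1)}{2\tilde c}\right]_J,\qquad \hat m=\left[p+\frac{\hat f_1(p)-\hat f_0(p)}{\tilde c}\right]_J.$$

**Choosing the parameters.** Let $K=16A^4/\eta^2$. The first epoch has $p=1/2$, $\kappa=0$ and $Q=K$. We take $\xi=1$ unless $\kappa<0$. Epoch $j$ raises an *alarm* if $|\hat\sigma|>Q_j^{-1/4}$.

1. Set $Q_{j+1}=2Q_j$ after an alarm, and $Q_{j+1}=K$ otherwise. If $j+1$ is a power of two, replace $Q_{j+1}$ by $\max(Q_{j+1},K(j+1))$.
2. If there was an alarm and $Q_j\ge2^{j/2}$, epoch $j+1$ is *bold*. Its center is $\hat r$, and its lean is $\hat\sigma/(4\tilde c)$ truncated to $[-1/\eta,1/\eta]$.
3. Otherwise epoch $j+1$ is *cautious*, with center $\hat m$ and lean zero.

By induction, $Q_j\le K2^j\le\sqrt{t_j}$, as required.

**Theorem 4.1** *Let $f\in\mathcal L$. If $\sigma=0$, this algorithm has $R(t)=O(\log t)$. If $\sigma\neq0$, it has*

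$$R(t)=-\frac{\sigma^2}{16c}\,\frac t{\log^2t}+O_f\Big(\frac t{\log^3t}\Big).$$

**Proof.** Suppose first that $\sigma=0$. By (8), epoch $j$ raises an alarm with conditional probability at most $2e^{-\sqrt{Q_j}/2}$. Since $Qe^{-\sqrt Q/2}$ is bounded, $\mathbb EQ_j$ is $O(j)$ when $j$ is a power of two and $O(1)$ otherwise. Hence $\sum_{i\le j}\mathbb EQ_i=O(j)$. Also, epoch $j+1$ is bold with probability at most $2\exp(-2^{j/4}/2)=O(1/t_j)$.

In a cautious epoch, $p$ lies between the two abscissas used to fit each line. The error $N$ in $\hat f_1(p)-\hat f_0(p)$ then has variance at most $1/(2t_j)$. Since $f_1(p)-f_0(p)=-c(p-r^*)$,

$$|\hat m-r^*|\le\frac{|p-r^*|\,|\tilde c-c|+|N|}{\tilde c}.$$

Let $v_j=\mathbb E(p_j-r^*)^2$. Squaring, and allowing for the rare bold epochs, gives

$$v_{j+1}\le\frac{8v_j}{\eta^2K}+O(1/t_j)=\frac{v_j}{2A^4}+O(1/t_j).$$

Thus $v_j=O(1/t_j)$. If epochs $j-1$ and $j$ are both cautious, then throughout epoch $j$,

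$$|x_t|\le|p_{j-1}-r^*|+|p_j-r^*|+\delta_{j-1}+\delta_j+1/t.$$

It follows that $\mathbb Ex_t^2=O((\mathbb EQ_{j-1}+\mathbb EQ_j)/t_j)$. Substituting in (7) gives $R(t)=O(j)=O(\log t)$.

Now suppose that $\sigma\ne0$, and let $t$ lie in a late epoch $j$. Choose a power of two $n\in(j/4,j/2]$. Then $Q_n\ge Kn$, so $Q_n^{-1/4}\le|\sigma|/2$. From epoch $n$ on, as long as the alarms continue, (8) bounds the chance of missing the next one by $2e^{-\sigma^2j/32}$.

With probability $1-O(j^{-3})$, therefore, all of the epochs $n,\dots,j-1$ raise alarms. In that case $Q_{j-2},Q_{j-1}\ge2^{j/2}$, and epochs $j-1$ and $j$ are bold. By (8), outside a further event of probability $O(j^{-3})$, their centers are $r^*+O(j^{-3})$ and their leans are $\kappa^*+O(j^{-3})$.

Their offsets $\delta$ are exponentially small in $j$. Interpolating $1/\log t$ linearly in $\log t$, over an interval of length $\log A$, causes an error of $O(j^{-3})$. Hence

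$$\mathbb E\,|x_t+\kappa^*/\log t|=O(\log^{-3}t).$$

Insert this in (7), using

$$\sum_{2\le i<t}\frac1{\log i}=\frac t{\log t}+\frac t{\log^2t}+O\Big(\frac t{\log^3t}\Big),\qquad \sum_{2\le i<t}\frac1{\log^2 i}=\frac t{\log^2t}+O\Big(\frac t{\log^3t}\Big).$$

The coefficient of $t/\log^2t$ is $c\kappa^{*2}-\sigma\kappa^*/2=-\sigma^2/(16c)$. □

Thus matching shoulders is the only case in $\mathcal L$ in which regret does not become nearly linear and negative. Next we show that complete knowledge would not improve the constant.

Deng, Schneider and Sivan (2019) showed that an informed player with a known horizon can gain linearly against opponents that respond to cumulative play. For contract games, Guruganesh et al. (2024) proved that the relative gain vanishes as the horizon becomes more uncertain. The next theorem, together with theorem 4.1, gives the exact gain that survives in the lob-pass game. Its proof is a discrete form of Kneser's (1893) oscillation argument.

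**Theorem 4.2** *Let $f\in\mathcal L$ with $\sigma\ne0$. Every player, even one who knows $f$, has*

$$\limsup_{t\to\infty}\frac{R(t)}{t/\log^2t}\ge-\frac{\sigma^2}{16c}.$$

**Proof.** Define the bounded sequences $u_t=2c\,\mathbb Ex_t/\sigma$ and $\psi_t=\frac1t\sum_{i<t}(u_i+u_i^2/2)$. By (7) and Jensen's inequality,

$$R(t)\ge\frac{\sigma^2t}{4c}\big(\psi_t+u_t^2/2-u_t\big)-O(\log t).$$

If the theorem fails, there is a $b>1/4$ such that, for all large $t$,

$$h_t:=(t+1)(\psi_{t+1}-\psi_t)=u_t+u_t^2/2-\psi_t\ \ge\ u_t^2+b/\log^2t.$$

Then $\psi_t$ is eventually increasing, and it converges. This forces $\liminf h_t=0$. Since $|\psi_t|\le|u_t|+3h_t/2$ and $u_t^2\le h_t$, the limit of $\psi_t$ is zero. In particular, $\psi_t\le0$ for large $t$.

We next show that

$$h_t\ge(1-o(1))\big(\psi_t^2+b/\log^2t\big).$$

Only the times with $h_t<\psi_t^2+b/\log^2t$ need checking. Along those times $h_t\to0$, so $\psi_t^2\le u_t^2+3h_t^{3/2}+9h_t^2/4=u_t^2+o(h_t)$, which gives the inequality.

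Finally, put $z_t=-\psi_t\log t$, which is eventually nonnegative. Choose $\theta<1$ with $4\theta^2b>1$. For large $t$,

$$z_{t+1}-z_t\le-\frac{\psi_t}t-\frac{h_t\log t}{t+1}\le\frac{z_t-\theta(z_t^2+b)}{t\log t}\le-\frac{\theta b-1/(4\theta)}{t\log t}.$$

Since $\sum1/(t\log t)$ diverges, $z_t\to-\infty$, a contradiction. □

## 5 A Note on the Worst Linear Case

By theorem 4.1, the $t^{1/2}$ lower bound sketched by Kilian et al. cannot hold for a fixed opponent as $t\to\infty$. It does hold when the opponent may depend on $t$. In that sense it can also be met at every time, which improves their $t^{2/3}$ bound. We use their perturbation size $t^{-1/4}$, but give it a random sign so that the swings cancel in expectation.

**Theorem 5.1** *Some player has $\sup_{f\in\mathcal L}R(t)=O(\sqrt t)$ for all $t$. Every player has $\sup_{f\in\mathcal L}R(t)\ge10^{-4}\sqrt t$ for all large $t$.*

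**Proof.** Use the epochs of section 4 with $\kappa=0$, $Q_j=\sqrt{t_j}$, independent fair signs $\xi_j$, and next center $\hat r$. The estimate $\hat r$ is a bounded function of the four unbiased estimates $\hat f_a(0),\hat f_a(1)$. This function equals $r^*$ at the true values. Its first and second derivatives are bounded on a ball around those values, with the radius and the bounds depending only on $\eta$. By Taylor's theorem, both $|\mathbb E\hat r-r^*|$ and $\mathbb E(\hat r-r^*)^2$ are $O(1/Q_j)$.

In epoch $j>j_0$, the target is a convex combination, with nonrandom weights, of $p_{j-1}+\xi_{j-1}\delta_{j-1}$ and $p_j\pm\xi_j\delta_j$. Hence $|\mathbb Ex_t|$ and $\mathbb Ex_t^2$ are $O(t^{-1/2})$. The upper bound follows from (7).

For the lower bound, fix a large $t$. Write $y=r-1/2$ and $\epsilon=t^{-1/4}$. Let $f^0$ have $f_1=(1-y)/2$ and $f_0=(1+y)/2$. Obtain $f^\epsilon$ by adding $\epsilon y$ to both payoffs. Both opponents are in $\mathcal L$, with payoffs in $[1/8,7/8]$. With $Z=\sum_{i<t}y_i^2$, lemma 6.1 gives

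$$R^0(t)\ge\tfrac12\mathbb E_0Z-O(\log t),\qquad R^\epsilon(t)\ge\tfrac12\mathbb E_\epsilon\sum_{i<t}(y_i-\epsilon)^2-\tfrac14\sqrt t-O(\log t).$$

Suppose that $R^0(t)<10^{-4}\sqrt t$. Then $\mathbb E_0Z\le3\cdot10^{-4}\sqrt t$. The relative entropy between the laws of the first $t$ plays is at most $10\epsilon^2\mathbb E_0Z\le0.003$. The inequalities of Markov and Pinsker now give $P_\epsilon(Z\le\sqrt t/100)\ge0.9$.

On that event, $\sum_{i<t}(y_i-\epsilon)^2\ge(\epsilon\sqrt t-\sqrt Z)^2\ge0.81\sqrt t$. Therefore $R^\epsilon(t)\ge0.11\sqrt t-O(\log t)$. □

## 6 Appendix: Three Lemmas

The first lemma separates the cost of being at a lob rate from the effect of changing it.

**Lemma 6.1** *Let $f$ be Lipschitz, and let $\Phi'=f_1-f_0$. Every player satisfies (2), and for $t\ge2$,*

$$R(t)=\mathbb E\sum_{i=0}^{t-1}\big(\Delta(r_i)+\Phi(r_i)-\Phi(r_t)\big)+O(\log t).$$

*The implied constants depend only on the Lipschitz constant of $f$.*

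**Proof.** We have $f_a(r)=W(r)+(a-r)\Phi'(r)$ and $a_i-r_{i-1}=i(r_i-r_{i-1})$. Since $\Phi'$ is Lipschitz and $|r_i-r_{i-1}|\le1/i$,

$$\ell_i:=W^*-f_{a_i}(r_{i-1})=\Delta(r_{i-1})-i\big(\Phi(r_i)-\Phi(r_{i-1})\big)+O(1/i).$$

Summation by parts gives the formula for $R(t)$. The left side of (2) equals

$$\sum_{i\le T}\Big(\frac1i-\frac1{T+1}\Big)\mathbb E\ell_i=\sum_{i\le T}\frac{\mathbb E\ell_i}i+O(1).$$

In the last sum, the $\Phi$ terms telescope and the errors are summable. □

**Lemma 6.2** *The function $L$ is continuous and nondecreasing, and the following hold.*

*(a) $L(t)/\log^2t$ is nonincreasing for $t\ge e$. Hence $L(t)\le\log^2t$ there, $L(Bt)\sim L(t)$ for fixed $B>0$, and $\sum_{i\le t}1/L(i)\sim t/L(t)$.*

*(b) $S(e^t)=S(t)+1$ for $t\ge1$, and $S(t^\gamma)-S(t)=O(1/\log\log t)$ for fixed $\gamma>0$.*

*(c) $G=S+\log(1+S)$ satisfies $G'(t)\sim1/(tL(t))$, and $G(\exp(t^{1/100}))>G(t)+1$ for large $t$.*

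**Proof.** Continuity follows from the recursion. Away from the points $e,e^e,\dots$, put $D(t)=tL'(t)/L(t)$. Then $D=0$ on $(1,e)$, and $D(t)=(1+D(\log t))/\log t$ for $t>e$. Induction over the intervals between those points gives $0\le D\le1$. So $L$ is nondecreasing and $D(t)\le2/\log t$, which proves the first claim of (a). For the sum, the terms with $i\le t/\log^3t$ contribute $o(t/L(t))$, and $L(i)\sim L(t)$ uniformly over the remaining terms.

The identity in (b) follows by substituting $u=e^v$ in the integral over $[e,e^t]$. The estimate follows from $L(u)\ge\log u\cdot\log\log u$ for $u\ge e^e$.

The formula for $G'$ holds because $S\to\infty$. By (b), $S(\exp(t^{1/100}))=S(t)+1-\theta$ with $\theta=O(1/\log\log t)$. The corresponding increase in $G$ is

$$1-\theta+\log\Big(1+\frac{1-\theta}{1+S(t)}\Big).$$

Now $S(t)=2+S(\log\log t)\le2+\log\log\log t$, so $\theta=o(1/S(t))$. The increase therefore exceeds 1 for large $t$. □

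The last lemma shows that a slowly moving target can be followed almost exactly.

**Lemma 6.3** *Suppose that $s|r_s-\rho_s|\le1$. Suppose also that for $t>s$ we lob exactly when $r_{t-1}<\rho_{t-1}$, and that $d_t=t\rho_t-(t-1)\rho_{t-1}$ lies in $[0,1]$. Then $|r_t-\rho_t|\le1/t$ for $t>s$. In any run of consecutive plays after $s$, the number of lobs is within 2 of the sum of the $d_t$.*

**Proof.** The error $e_t=t(r_t-\rho_t)$ satisfies $e_t=e_{t-1}+a_t-d_t$. We lob only when $e_{t-1}\le0$ and pass only when $e_{t-1}\ge0$, so $|e_t|\le1$ by induction. Summing the recursion gives the second claim. □
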